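# Floating-Point Subtraction Is Interval-Complete on Three Quarters of the Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang, Lee, Park, Park, and Saad proved that floating-point addition and multiplication are *interval-complete*: every function of finite floats has a straight-line program on which interval analysis is exact. This paper determines how many multiplications and how much depth such programs need. Subtraction alone, with one constant, is interval-complete on $[a,b]^n$ if and only if $b-a<3\cdot 2^{e_{\max}}$, which is three quarters of the floating-point range. On the whole range, the worst case requires exactly $n$ multiplications to compute a function of $n$ inputs, and exactly $2n$ to make interval analysis exact. Depth, however, cannot be saved. With $E$ exponent bits and $M$ fraction bits, the test $x=0$ is computable in $O(E)$ operations, but exact interval analysis forces depth above $2^E/(M+4)$. Depth $2^E/(M+1)+O(1)$ suffices. As consequences, we obtain interval universal approximation with weights in $\{-1,0,1\}$ and the optimal order of depth for arbitrary functions.

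**Keywords:** Floating point · Interval analysis · Completeness · Lower bounds · Neural networks

## 1 Introduction

**Background.** Interval analysis certifies a program by propagating ranges through its operations. Over the reals, neural networks can make this analysis arbitrarily precise [1, 14], but in general not exact [8]. Hwang et al. [4] showed that exactness is attainable over floats. Their argument covers the identity activation, so rounding errors provide all the nonlinearity that is needed.

This led them to ask which small class of floating-point programs can simulate all the others. They proved that straight-line programs with $\oplus$, $\otimes$, and constants do so, even under the interval semantics [4, Theorem 3]. Their construction multiplies throughout, and it spends more than $2^E$ multiplications on each comparison. The theorem leaves open whether the class can be made smaller, and whether its programs can be made shallower.

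**Key challenges.** A comparison must collapse two long intervals to two points. The construction in [4] does this by repeated halving, which subtraction cannot perform directly. Cancellation, as in $x\ominus x$, is no substitute, because interval analysis treats the two operands as independent. A lower bound meets a different difficulty. It must allow arbitrary constants and products of variables, and it must apply to functions that have short programs in the ordinary semantics.

**This work.** We collapse intervals by adding constants. A constant just below half the largest gap between floats moves the floats of moderate size and leaves the largest ones fixed. We use this effect to shorten an interval one step at a time, while keeping a chosen pair of neighbors apart. The procedure works whenever the interval is shorter than $3\cdot2^{e_{\max}}$. At that length an invariant appears that no sequence of additions and subtractions can break.

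For the depth bound, we analyze a program on two nested boxes and measure the distance between their endpoints relative to their width. One operation increases this ratio by a factor of at most $2^{M+4}$. A comparison must increase it by a factor of more than $2^{2^E}$.

**Contributions.**

- We characterize the cubes on which subtraction is interval-complete (§3.1).
- We determine the exact worst-case number of multiplications on the whole range, for both semantics (§3.2).
- We prove a nearly tight depth lower bound for one comparison. It separates simulation from interval simulation exponentially in $E$ (§3.3).
- We deduce interval universal approximation with ternary weights (§4.1), and the optimal depth in the completeness theorem up to a constant factor (§4.2).

## 2 Preliminaries

### 2.1 Floating Point

We use the model of [4]. Fix $E\ge5$ and $3\le M\le2^{E-1}$, and put $e_{\min}=2-2^{E-1}$, $e_{\max}=2^{E-1}-1$, and $p=M+1$. Define

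$$\omega=2^{e_{\min}-M},\quad H=2^{e_{\max}},\quad U=2^{-M}H,\quad \Omega=2H-U,\quad K=\log_2(2H/\omega)=2^E-2+M.$$

The set $\mathbb F$ of finite floats consists of the numbers $m2^j\omega\in[-\Omega,\Omega]$ with integers $|m|<2^p$ and $j\ge0$. There is a single zero. The operations $\oplus,\ominus,\otimes$ round the exact result to nearest, with ties to even. They return $\pm\infty$ when its magnitude is at least $\Omega+U/2$. Unbracketed sums are evaluated from left to right.

We write $\mathbb F_\infty=\mathbb F\cup\{\pm\infty\}$, and $z^-,z^+$ for the neighbors of $z$. When used as a domain, $[a,b]$ contains floats only. A *gap* is the distance between consecutive finite floats, so the gaps are the powers of two from $\omega$ to $U$. The *grid* $G=U\mathbb Z\cap[-\Omega,\Omega]$ is a subset of $\mathbb F$, and it contains every finite float of magnitude at least $H$. We use the following elementary facts.

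- **(F1)** Rounding is nondecreasing and odd. A sum of two floats rounds to $0$ only if it equals $0$.
- **(F2)** The two gaps next to $w$ differ only if $|w|$ is a normal power of two. In that case their ratio is two, and both adjacent midpoints round to $w$.
- **(F3)** Distinct $x,x'\in\mathbb F$ satisfy $|x|\le2^p|x-x'|$.
- **(F4)** For $0\le j\le\lceil K/2\rceil$, the number $2^{-j}$ is a float. For $0\le j\le K$, scaling by $2^j$ takes at most four multiplications, which are exact unless the result overflows.

### 2.2 Programs and Interval Semantics

A *program* is a directed acyclic graph whose nodes are inputs, constants, and operations $\oplus,\ominus,\otimes$. Every node has a path to the output. The *depth* is the largest number of operations on a path. A program without $\otimes$ is *additive*.

The interval semantics $Q^\sharp$ of a program $Q$ assigns an interval $\langle l,h\rangle$ to every node. Inputs receive the sides of a box $\mathcal B$, and a constant $c$ receives $\langle c,c\rangle$. An operation returns the hull of its four values at the endpoints of its operands, or $\top$ if a NaN or $\top$ occurs. This semantics encloses all concrete values and is monotone under inclusion.

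**Definition 1** (cf. [4]). Let $f:[a,b]^n\to\mathbb F_\infty$. A program $Q$ *simulates* $f$ if $Q=f$ on $[a,b]^n$. It *interval-simulates* $f$ if
$$Q^\sharp(\mathcal B)=\langle\min f(\mathcal B),\max f(\mathcal B)\rangle\qquad\text{for every box }\mathcal B\subseteq[a,b]^n.$$

Interval simulation implies simulation. Two further facts follow by induction over the nodes.

- **(F5)** If the output is finite, so is every node. This holds in both semantics, since a non-finite operand never produces a finite result.
- **(F6)** Suppose $Q$ uses only $\oplus$, subtraction of constants, and multiplication by positive constants. Then the endpoints of $Q^\sharp(\mathcal B)$ are the values of $Q$ at the lowest and highest corners of $\mathcal B$, provided these are finite. Hence $Q$ interval-simulates any finite-valued function that it simulates.

We write $\iota_S$ for the indicator of a set $S$, and $\iota_{>z}$ for that of $\{x:x>z\}$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

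## 3 The Limits of Interval-Completeness

### 3.1 Completeness of Subtraction

**Theorem 1.** *For finite floats $a<b$, the following are equivalent.*

1. *For every $n$, every $f:[a,b]^n\to\mathbb F_\infty$ is interval-simulated by a program whose only operation is $\ominus$ and whose only constant is $\omega$.*
2. *Every $f:[a,b]\to\{0,1\}$ is simulated by an additive program.*
3. *$b-a<3H$.*

In float64, for example, subtraction computes every function of inputs whose magnitudes are below $1.5\cdot2^{1023}\approx1.35\cdot10^{308}$. This includes multiplication and division wherever they are not NaN. The statement becomes false when $\pm1.5\cdot2^{1023}$ are admitted.

The class in (1) is minimal in two senses. Programs without constants map $\mathbf 0$ to $0$, and programs using $\oplus$ in place of $\ominus$ are monotone.

### 3.2 The Number of Multiplications

We count all $\otimes$ nodes, whether their operands are constants or variables.

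**Theorem 2.** *Every $f:\mathbb F^n\to\mathbb F_\infty$ is simulated with at most $n$ multiplications and interval-simulated with at most $2n$. All of them can be multiplications by $1/2$. For every $n$, each bound is attained by a $\{0,1\}$-valued function.*

### 3.3 The Cost of One Comparison

**Theorem 3.** *Let $Z=\iota_{\{0\}}$ be the zero test.*

1. *A program with $O(E)$ operations simulates $Z$ on $\mathbb F$.*
2. *Let $f:[0,R]\to\mathbb F$ be constant on $[\omega,R]$ and take a different value at $0$. Every program that interval-simulates $f$ has depth at least*
$$\frac{\log_2(R/\omega)}{M+4}.$$
*In particular, $Z$ requires depth above $2^E/(M+4)$ on $\mathbb F$, and above $2^{E-1}/(M+4)$ on $[-1,1]$.*
3. *A program of depth $2^E/(M+1)+O(1)$ interval-simulates $Z$ on $\mathbb F$.*

The separation is exponential in $E$ whenever $M$ is polynomial in $E$. The bounds are also close in actual formats. In float64, the least number of operations that interval-simulates $\omega\iota_{>0}$ is between 38 and 46, by part (2) and Lemma 7. The corresponding program in [4, §C.2] has more than 4000 operations.

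## 4 Implications

### 4.1 Networks with Ternary Weights

As in [4], a network alternates an activation with floating-point affine maps. Each affine map sums its products from left to right and then adds a bias. The interval semantics is applied operation by operation, with ReLU acting on the endpoints. We call a network *ternary* if its weights lie in $\{-1,0,1\}$. Biases may be any finite floats.

**Theorem 4.** *Ternary ReLU networks interval-simulate every $f:\mathbb F^n\to\mathbb F_\infty$. Ternary networks with the identity activation interval-simulate every $f:[a,b]^n\to\mathbb F_\infty$ if and only if $b-a<3H$.*

For these two activations, this strengthens [4, Theorem 1], which uses general weights and the domain $[-1,1]^n$. The proof compiles an additive program into layers and is given in §A.1.

### 4.2 Optimal Depth for Arbitrary Functions

**Theorem 5.** *The least depth that suffices for all $f:\mathbb F^n\to\mathbb F_\infty$ is*
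$$\Theta\big(n(E+M)\big)\ \text{ for simulation},\qquad \Theta\big(n(E+M)+2^E/M\big)\ \text{ for interval simulation}.$$

The term $n(E+M)$ comes from counting, and the term $2^E/M$ from Theorem 3. The proof is in §A.2. As in [4], our programs for arbitrary functions have exponential size, which counting shows to be unavoidable.

## 5 Proofs of the Main Results

We first reduce interval simulation to a few primitives (§5.1) and then prove Theorems 1–3 (§5.2–§5.4). The lemmas that are direct rounding calculations are proved in §B.

### 5.1 From Thresholds to Arbitrary Functions

**Definition 2.** A *kit* for $[a,b]$ consists of programs that interval-simulate the following functions:

- **(K1)** $\omega\iota_{>z}$ on $[a,b]$, for each float $a\le z<b$;
- **(K2)** $\min$ and $\max$ on $[0,\omega]^2$;
- **(K3)** the map $0\mapsto0$, $\omega\mapsto g$ on $[0,\omega]$, for each gap $g$.

The next lemma is the box and level-set construction of [4, §5.2], arranged so that it introduces no multiplications.

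**Lemma 1.** *Given a kit for $[a,b]$, every $f:[a,b]^n\to\mathbb F_\infty$ is interval-simulated by a program made of kit programs, $\oplus$, $\ominus$, and constants. The programs (K1) are applied only to the inputs.*

*Proof.* Let $\mathcal B$ be the input box. For a box $\mathcal C=\prod_i[l_i,h_i]$, take the minimum of the $2n$ tests
$$\omega\iota_{>l_i^-}(x_i),\qquad \omega\ominus\omega\iota_{>h_i}(x_i),$$
replacing vacuous tests by $\omega$. The lower endpoint of the result is $\omega$ exactly when $\mathcal B\subseteq\mathcal C$. The upper endpoint is $\omega$ exactly when $\mathcal B$ meets $\mathcal C$.

For a set $S$, take the maximum of these programs over all boxes $\mathcal C\subseteq S$, or $0$ if $S$ is empty. If $\mathcal B\subseteq S$, then $\mathcal B$ is itself one of these boxes. The result therefore interval-simulates $\omega\iota_S$. By (K3), we obtain $g\iota_S$ for every gap $g$.

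List the nonnegative finite floats as $0=z_0<\dots<z_N=\Omega$, and put
$$P_f=t_1\oplus\dots\oplus t_N,\qquad t_i=(z_i-z_{i-1})\,\iota_{\{f\ge z_i\}}.\tag{1}$$
Let $\mu=\min f(\mathcal B)$ and $\mu'=\max f(\mathcal B)$. The lower endpoint of $t_i$ is nonzero exactly when $\mu\ge z_i$, and the upper endpoint exactly when $\mu'\ge z_i$. At either endpoint, every partial sum is some $z_j$, so nothing is rounded. Thus
$$P_f^\sharp(\mathcal B)=\langle\kappa(\mu),\kappa(\mu')\rangle,\qquad\kappa(t)=\min(\max(t,0),\Omega).$$
It follows that the endpoints of $P_f\ominus P_{-f}$ are $\mu$ and $\mu'$, clipped to $[-\Omega,\Omega]$. Since $\Omega\oplus U=+\infty$, the program
$$(P_f\ominus P_{-f})\oplus U\iota_{\{f=+\infty\}}\ominus U\iota_{\{f=-\infty\}}\tag{2}$$
returns $\langle\mu,\mu'\rangle$. No NaN occurs, because each right operand is finite. ∎

### 5.2 Proof of Theorem 1

Clearly (1) implies (2).

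**(2) implies (3).** Suppose $b-a\ge3H$. Then $a<-H$, so $a$ and $a'=a+3H$ are grid points of $[a,b]$. Consider an additive program with finite output at both points. We claim that every node $v$ satisfies
$$v(a')-v(a)\in\{-3H,0,3H\}.$$
This holds for the input and the constants. At an operation, let $s$ and $s'$ be the two results before rounding. By induction, $s'-s\in\{0,\pm3H,\pm6H\}$. By (F5), $|s|,|s'|<2H$, which excludes $\pm6H$.

If $s'=s$, the claim is immediate. Otherwise one of $s,s'$ lies in $(H,2H)$ and the other in $(-2H,-H)$. In both ranges, rounding selects the nearest multiple of $U$ and sends ties to even multiples. This commutes with translation by $3H$, which is an even multiple of $U$. The claim follows, so no additive program simulates $\iota_{\{a\}}$.

**(3) implies (1).** A *chain* is a map $x\mapsto x\oplus c_1\oplus\dots\oplus c_k$ with finite constants $c_j$. Chains are nondecreasing and closed under composition. The next lemma moves a pair of neighbors, and the one after it merges a single pair of grid points.

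**Lemma 2.** *Let $v<w<y$ be consecutive finite floats. Adding $y-w$ maps $(v,w)$ to $(w,y)$. Adding $v-w$ maps $(w,y)$ to $(v,w)$.*

**Lemma 3.** *Let $c=(U/2)^-$ and $\pi(x)=x\oplus c\oplus c\ominus4U$. For $x\in G$,*
$$\pi(x)=\begin{cases}x-3U&\text{if }-H\le x<H,\\ x-4U&\text{if }x\ge H.\end{cases}$$

Together they yield every threshold.

**Lemma 4.** *Let $a\le z<b$ be finite floats with $b-a<3H$, and let $g$ be a gap. Some chain equals $g\iota_{>z}$ on $[a,b]$.*

*Proof.* A *configuration* is a tuple of finite floats $(a,y,y',b)$ with $a\le y<y'\le b$. It *reduces* to $(\bar a,\bar y,\bar y',\bar b)$ if some chain maps $[a,y]$ into $[\bar a,\bar y]$ and $[y',b]$ into $[\bar y',\bar b]$. Reduction is transitive, and by monotonicity it can be checked on the four entries. We must reduce $(a,z,z^+,b)$ to $(0,0,g,g)$.

Replace $a$ by $\min(a,-H)$ and $b$ by $\max(b,H)$. Now $a,b\in G$, and still $b-a<3H$, because $\Omega+H<3H$.

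*Step 1: move the middle pair onto the grid.* We reduce to a configuration in $G$ with $y'=y+U$ and the same length $b-a$. If $z\ge H$ or $z^+\le-H$, there is nothing to do. Assume $-H\le z<z^+\le H$.

Adding a constant in $(0,U/2)$ maps $[a,b]$ into itself, since it fixes $b\ge H$. Such constants can advance the middle pair $(v,w)$ to $(w,w^+)$ as long as $w<H$:

- If $w^+-w<U/2$, use Lemma 2.
- If $w^+-w=U/2$, add $3U/8$. This sends $w$ to $w^+$. The gap $w-v$ is $U/2$ or $U/4$, so $v+3U/8$ is $w-U/8$ or $w+U/8$, respectively. In each case it rounds to $w$.

We arrive at $(a,H-U/2,H,b)$. If $b<\Omega$, adding $U$ gives $(a+U,H,H+U,b+U)$ by Lemma 2, as required. If $b=\Omega$, then $a=-H$. We subtract $U$, which is exact on all four entries and keeps the middle pair consecutive. We then repeat the step with $b<\Omega$.

*Step 2: shorten the configuration.* Measure values in units of $U$, so that $G$ consists of integers and $\Omega=2H-1$. Suppose the length $\ell=b-a$ satisfies $2\le\ell\le3H-1$, and put $s=\min(\ell,2H)$.

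By repeatedly adding $\pm1$, translate $[a,b]$ to $[H-s,\,H+\ell-s]\subseteq[-H,\Omega]$. Then apply $\pi$. By Lemma 3, this maps the $\ell+1$ grid points of $[a,b]$ onto $\ell$ consecutive grid points. It merges only the pair $(a+s-1,a+s)$. The mirror image of this construction is also a chain, by (F1), and it merges only $(b-s,b-s+1)$.

The two pairs coincide only if $2s=\ell+1$. This fails both when $s=\ell\ge2$ and when $s=2H$. One of the two chains therefore keeps the middle pair apart and decreases $\ell$ by one. We repeat until $\ell=1$.

*Step 3: set the output values.* In the original units, the configuration is now $(y,y,y+U,y+U)$. Translate it along the grid to $(H,H,H^+,H^+)$. By Lemma 2, move it to $(v,v,v^+,v^+)$ with $v^+-v=g$. Finally, subtract $v$. ∎

By (F6), Lemma 4 provides (K1) and (K3). It also provides (K2), because on $[0,\omega]^2$ we have
$$\min(s,t)=\omega\iota_{>\omega}(s\oplus t),\qquad\max(s,t)=\omega\iota_{>0}(s\oplus t).$$
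Lemma 1 now gives an additive program for $f$. The identities $0=\omega\ominus\omega$ and $x\oplus y=x\ominus(0\ominus y)$ hold in both semantics. Every finite constant is obtained exactly from $\omega$ by doubling, adding its binary digits, and negating. This proves (1). ∎

### 5.3 Proof of Theorem 2

**Upper bounds.** Define $\phi_0(x)=x\otimes\frac12$ and $\phi_1(x)=(x\oplus2\omega)\otimes\frac12$. Both map $\mathbb F$ monotonically into $[-\Omega/2,\Omega/2]$.

**Lemma 5.** *For every finite float $z<\Omega$, some $\phi\in\{\phi_0,\phi_1\}$ satisfies $\phi(z)<\phi(z^+)$.*

For this $\phi$ we have $\iota_{>z}=\iota_{>\phi(z)}\circ\phi$. By Lemma 4 on $[-H,H]$ and (F6), every threshold on $\mathbb F$ is interval-simulated by $\phi_0$ or $\phi_1$ followed by a chain. The rest of the kit is additive. Hence Lemma 1 needs only the $2n$ products $\phi_0(x_i),\phi_1(x_i)$.

For simulation, consider the map
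$$x\longmapsto\big(\phi_0(x),\ x\ominus\phi_0(x)\big)\in[-\Omega/2,\Omega/2]^2.\tag{3}$$
The subtraction is exact, since either $\phi_0(x)=x/2$ or $|x|<2^p\omega$. The map is therefore injective. Apply it to each input, and use Theorem 1 with $2n$ variables on $[-H,H]$.

**Lower bound for simulation.** Let $f$ be the indicator of the positive orthant. Regard the nodes of a program for $f$ as functions on $\{-\Omega,\Omega\}^n$. They are finite by (F5). For each $i$, let $v_i$ be the first node that depends on $x_i$ and is neither $x_i$ nor $-x_i$. Such a node exists, because the output qualifies.

Each operand of $v_i$ is $\pm x_i$ or independent of $x_i$. If both were $\pm x_i$, then $v_i$ would vanish or overflow. So one operand is $\pm x_i$, and the other, $w$, is independent of $x_i$.

Suppose $v_i$ is an addition or subtraction. Avoiding overflow for both signs of $x_i$ forces $|w|<U/2$, and then $v_i=\pm x_i$, a contradiction. Thus $v_i$ is a multiplication with an operand $\pm x_i$. The nodes $v_1,\dots,v_n$ are distinct, since $x_i\otimes x_j$ overflows.

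**Lower bound for interval simulation.** Number the finite floats in increasing order, and let $f(\mathbf x)$ be the parity of the sum of the indices of $x_1,\dots,x_n$. Thus $f$ changes whenever one coordinate moves to a neighbor. Analyze a program that interval-simulates $f$ on the box $\langle-\Omega,\Omega\rangle^n$. All intervals are finite by (F5).

Call a node *full* if its interval is $\langle-\Omega,\Omega\rangle$. No operation has two full operands, since it would overflow. An addition or subtraction with one full operand is full, since its other operand must lie in $(-U/2,U/2)$.

Let $T_i$ be the set of nodes reachable from $x_i$ along full nodes. These sets are disjoint. An *exit* of $T_i$ is a non-full node with an operand in $T_i$. Every exit is a multiplication and belongs to only one $T_i$. The output is not full, so every path from $x_i$ to the output contains an exit of $T_i$. It remains to show that there cannot be just one.

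Suppose $v$ is the only exit of $T_i$, and consider the path from $x_i$ through $T_i$ to $v$. Each operation on it has a second operand $w$ that is not full. No path leads from $x_i$ to $w$, since it would contain $v$ and create a cycle. Fix all other inputs to $0$. Each such $w$ becomes a finite constant, so $v$ is a nondecreasing or nonincreasing function of $x_i\in\mathbb F$.

The values of $v$ lie in its interval, which is a proper subset of $\mathbb F$. Hence $v$ is not injective, and by monotonicity it merges two neighbors. The output depends on $x_i$ only through $v$, so it merges them too. This contradicts the choice of $f$. There are thus at least $2n$ exits. ∎

### 5.4 Proof of Theorem 3

**Lower bound.** Write $|J|=\max J-\min J$. Finite intervals $I\subseteq J$ are *$\rho$-close* if corresponding endpoints differ by at most $\rho|J|$.

**Lemma 6.** *Let $I_1\subseteq J_1$ and $I_2\subseteq J_2$ be $\rho$-close, and let $\odot\in\{\oplus,\ominus,\otimes\}$. If $J=J_1\odot^\sharp J_2$ is finite, then $I=I_1\odot^\sharp I_2$ and $J$ are $2^{M+4}\rho$-close.*

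*Proof.* If $|J|=0$, then $I=J$. Otherwise let $[l,h]$ be the hull of the exact results on $J_1\times J_2$, and put $W=h-l$. The endpoints of $J$ are the roundings of $l$ and $h$. By (F2), or by the overflow threshold if $\max J=\Omega$, the excess $h-\max J$ is at most the gap below $\max J$. That gap is at most $|J|$. The same holds at the lower end, so
$$W\le3|J|.\tag{4}$$

For $\oplus$ and $\ominus$, put $\lambda_1=\lambda_2=1$. For $\otimes$, put $\lambda_1=\max_{y\in J_2}|y|$ and $\lambda_2=\max_{x\in J_1}|x|$. Varying one operand while fixing the other shows that $\lambda_i|J_i|\le W$.

Let $(x,y)$ be a corner of $J_1\times J_2$, and let $(x',y')$ be the corresponding corner of $I_1\times I_2$. The exact results at these corners differ by at most
$$\lambda_1|x-x'|+\lambda_2|y-y'|\le2\rho W.$$
If the corners coincide, so do the rounded results. Otherwise assume $x\ne x'$, as the case $y\ne y'$ is symmetric.

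The rounding error of $x\odot y$ is at most $\lambda_1|x|$. Indeed, a float lies within that distance of the exact result: $\pm y$ for a sum or difference, and $0$ for a product. Likewise, the error of $x'\odot y'$ is at most $\lambda_1|x'|$. By (F3), each error is at most $2^p\lambda_1|x-x'|\le2^p\rho W$. With (4), this gives
$$|x\odot y-x'\odot y'|\le(2^{M+2}+2)\rho W\le2^{M+4}\rho|J|.$$
Each endpoint of $J$ equals $x\odot y$ at some corner, and $x'\odot y'\in I\subseteq J$. The lemma follows. ∎

Now let a program of depth $D$ interval-simulate $f$ as in part (2). Analyze it on $\langle\omega,R\rangle\subseteq\langle0,R\rangle$, which are $(\omega/R)$-close. All intervals are finite by (F5), and those of constants are $0$-close. By Lemma 6, the two output intervals are $2^{(M+4)D}(\omega/R)$-close.

The larger output interval has positive width, and the smaller is one of its endpoints. Hence $2^{(M+4)D}\omega/R\ge1$. The two special cases follow from $\log_2(\Omega/\omega)>K-1\ge2^E$ and $\log_2(1/\omega)>2^{E-1}$.

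**Upper bounds.** The next lemma combines two devices from [4]: the halving map of §C.2 and the sequence of rounding ties of §F.2.

**Lemma 7.** *For each integer $2p<L\le K$, a program with $\lceil L/p\rceil+6$ operations interval-simulates $\omega\iota_{>0}$ on $\{x\in\mathbb F:|x|\le2^L\omega\}$.*

With multiplication, (K2) takes constant depth, by (F6) and the identities
$$\min(s,t)=(s\oplus t)\otimes\tfrac12,\qquad\max(s,t)=(s\oplus t)\otimes\tfrac58\qquad(s,t\in\{0,\omega\}).\tag{5}$$
An interval contains $0$ exactly when it is neither entirely positive nor entirely negative. Therefore
$$\omega\ominus\max\big(\omega\iota_{>0}(x),\ \omega\iota_{>0}(0\ominus x)\big)\tag{6}$$
interval-simulates $\omega Z$. Taking $L=K$ and scaling by $1/\omega$ with (F4) proves part (3).

The ordinary semantics allows cancellation, which halves the exponent range at constant cost.

**Lemma 8.** *For each integer $4p<L\le K$, a program with at most seven operations maps each finite $x$ with $|x|\le2^L\omega$ to some $y$ with $|y|\le2^{\lceil L/2\rceil}\omega$, such that $y=0$ if and only if $x=0$.*

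Start with $L=K<2^{E+1}$, and note that $K>2p$. After at most $E+1$ applications of Lemma 8, we have $2p<L\le4p$. On this range, (6) takes $O(1)$ operations by Lemma 7. This proves part (1). ∎

## 6 Related Work

**Floating-point completeness.** Hwang et al. [4] introduced interval-completeness, and their theorem is the closest earlier result. Foerster [2] and Murphy [9] obtained nonlinear behavior from rounded addition and scaling. Peters [13] observed that IEEE subtraction implements Boolean logic on the two signed zeros. That observation concerns encoded bits, whereas Theorem 1 acts on the numerical inputs and has only one zero.

Kornerup et al. [7] proved impossibility results and depth bounds for correctly rounded summation by additions and subtractions alone. Their bounds concern the ordinary semantics. Our depth bound allows constants and multiplication, and in that setting Theorem 5 rules out any ordinary depth bound exponential in $E$.

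**Floating-point networks.** Pointwise representation theorems are known for ReLU and step activations [11], for general activations [5], and for arbitrary reduction orders [12]. Park et al. [10] study the minimum depth and width of ReLU networks. These works use general floating-point weights. They measure depth in layers, each of which may contain arbitrarily long sums, so their constant depths are consistent with Theorem 5.

**Exact abstract interpretation.** Interval universal approximation over the reals is due to Baader et al. [1] and Wang et al. [14]. Mirman et al. [8] proved limits on its precision. The Boolean counterpart of interval simulation is hazard-free computation, and the use of all boxes in Lemma 1 parallels Huffman's construction [3]. Ikenmeyer et al. [6] derived an exponential cost of hazard-freeness from monotone circuit lower bounds. Their separation grows with the number of Boolean variables. Theorem 3 concerns a single floating-point variable and follows from the geometry of rounding.

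## A Proofs of the Results in §4

### A.1 Proof of Theorem 4

**Identity activation.** Suppose $b-a<3H$, and take the additive program given by Lemmas 1 and 4. All its nodes are finite, except possibly the last two operations of (2).

Use one layer for each of these finite nodes. Each layer also carries two copies of the inputs and of every node computed so far, so that $v\oplus v$ needs no weight $2$. Constants enter as biases. The weights $0,\pm1$ act exactly on finite intervals, and adding $\langle0,0\rangle$ changes nothing. The network therefore reproduces every interval of the program. Its output layer evaluates the three-term sum (2) in the stated order.

Conversely, a ternary identity network with finite output has only finite intermediate values, by (F5). Each product can then be replaced by $0$, $v$, or $0\ominus v$. This gives an additive program. After fixing all inputs but one, Theorem 1 forces $b-a<3H$.

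**ReLU activation.** The functions $\mathrm{ReLU}(x)$ and $-\mathrm{ReLU}(-x)$ are nondecreasing and have exact interval semantics. Their ranges $[0,\Omega]$ and $[-\Omega,0]$ are shorter than $3H$. The test $x>z$ is a threshold of the first if $z\ge0$, and of the second if $z<0$. Lemmas 1 and 4 thus give a program for $f$ on $\mathbb F^n$ that is additive after these initial ReLUs.

Compile it as above, storing each node $v$ as the pair $\mathrm{ReLU}(v),\mathrm{ReLU}(-v)$. To use $v$ in a sum, include the two neurons consecutively with weights $1$ and $-1$. At either endpoint, one of the two terms is zero and the other is the corresponding endpoint of $v$. All intervals are therefore preserved. ∎

### A.2 Proof of Theorem 5

**Lower bounds.** Let $q=|\mathbb F|\ge2^{E+M}$, and let $A_D$ count the functions $\mathbb F^n\to\mathbb F$ computable in depth at most $D$. By (F5), $A_0\le q+n$ and $A_{D+1}\le4A_D^2$. Hence
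$$A_D\le(4(q+n))^{2^D}\le q^{2n2^D}.$$
Computing all $q^{q^n}$ functions requires $D\ge n(E+M)-\log_2(2n)$. This bound applies to both semantics. For interval simulation, the proof of Theorem 3(2) applied to $Z(x_1)$, with the other inputs fixed, also gives $D>2^E/(M+4)$.

**Upper bound for simulation.** For $\mathbf z\in\mathbb F^n$, apply (3) to the coordinates of $\mathbf x$ and $\mathbf z$, and subtract corresponding components. The $2n$ differences are finite, and they all vanish exactly when $\mathbf x=\mathbf z$. By Theorem 3(1), the product of their zero tests has depth $O(E+\log n)$.

Multiply this product by $f(\mathbf z)$, or by $\pm\Omega$ and then $2$ if $f(\mathbf z)=\pm\infty$. Sum over all $\mathbf z$ in a balanced tree. At most one term is nonzero, and the total depth is $O(n(E+M))$.

**Upper bound for interval simulation.** With $\phi$ from Lemma 5, the number $\phi(x)\ominus\phi(z)$ is finite, and it is positive exactly when $x>z$. By (F6) and Lemma 7, (K1) has depth $O(2^E/M)$. By (5) and (F4), (K2) and (K3) have constant depth. There are at most $q^{2n}$ boxes, so balanced trees compute every indicator in Lemma 1 with $O(n(E+M))$ further depth.

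It remains to rebracket (1) without introducing rounding. Split its terms into blocks: the gaps in $[0,2^{e_{\min}}]$, and the gaps in each range $[2^e,2^{e+1}]$ with $e_{\min}\le e\le e_{\max}$. The following holds at either endpoint.

1. Sum each block in a balanced tree. A block has at most $2^M$ terms, each equal to $0$ or to a common gap, so all sums are exact.
2. Let the first block be a group by itself, and divide the others into groups of $M$ consecutive blocks, the last possibly shorter. Sum each group in a balanced tree. Each sum formed is $0$ or $y-2^e$ for a float $y\in[2^e,2^{e+M}]$. The unit in the last place of $y$ divides $2^e$, so $y-2^e$ is a float.
3. Sum the $O(2^E/M)$ groups from left to right. Each partial sum is some $z_j$.

This adds depth $O(M+2^E/M)$ and completes the proof. ∎

## B Technical Lemmas

When values are measured in units of $\omega$, multiplicative constants are not rescaled.

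**Proof of Lemma 2.** Clearly $w\oplus(y-w)=y$. If the two gaps are equal, then $v+(y-w)=w$. Otherwise their ratio is two, so $v+(y-w)$ is one of the midpoints next to $w$. It rounds to $w$ by (F2). The second assertion follows by negation. ∎

**Proof of Lemma 3.** Use units of $U$. Then $H=2^M\ge8$ and $c=\frac12-\epsilon$, where $\epsilon=2^{-M-2}$. If $x\ge H$, adding $c$ changes nothing, and subtracting $4$ is exact.

Every $y\in\frac12\mathbb Z\cap(-H,H]$ is a float, and $(y-\frac12)\oplus c$ is the rounding of $y-\epsilon$. If $y>1$ or $y\le-1$, the gap below $y$ is at least $4\epsilon$, so the result is $y$. If $y\in\{-\frac12,1\}$, that gap is $2\epsilon$, and the tie goes to $y$.

Hence $x\oplus c\oplus c=x+1$ for all integers $-H\le x<H$ other than $-1$ and $0$. For these integers, subtracting $4$ is exact. For $x=-1$ and $x=0$, the two additions give $-\epsilon$ and $1-2\epsilon$. Subtracting $4$ then gives $-4$ and $-3$, because the gaps there are at least $8\epsilon$. ∎

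**Proof of Lemma 5.** Use units of $\omega$. If $z^+-z\ge2$, both floats are even, and $\phi_0$ halves them exactly.

Otherwise $z^+=z+1$ and $-2^p\le z<2^p$. On $[-2^p,2^p]$, halving rounds to the nearest integer with ties to even. It therefore separates $k$ from $k+1$ when $k\equiv1,2\pmod4$. For these residues of $z$, use $\phi_0$.

If $z\equiv0,3\pmod4$ and $z+3\le2^p$, adding $2$ is exact on both floats, so $\phi_1$ separates them. The only remaining case is $z=2^p-1$. Adding $2$ then gives $2^p$ and $2^p+2$, whose halves differ. ∎

**Proof of Lemma 7.** Use units of $\omega$, and put $C=2^{L-1}\ge2^{2p}$. The map $x\mapsto(x\oplus1)\otimes\frac12$ is nondecreasing and fixes $0$ and $1$. Applying it twice gives $y_0\in[-C/2,C/2]$, with $y_0\le0$ exactly when $x\le0$.

Let $m=\lceil L/p\rceil$. For $1\le j\le m$, put $c_j=2^{-(m-j)p}C$ and $y_j=y_{j-1}\oplus c_j$. Since $1\le c_1\le2^{p-1}$, the number $c_1+1$ is a float. Thus $y_1\le c_1$ exactly when $y_0\le0$. For $j\ge2$, the gap above $c_j$ is $2c_{j-1}$, and its midpoint rounds to $c_j$. Thus $y_j\le c_j$ exactly when $y_{j-1}\le c_{j-1}$. Altogether, $y_m\le C$ exactly when $x\le0$.

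The constants $c_1,\dots,c_{m-2}$ are at most $2^{-2p}C$, so adding them leaves $C/2$ fixed. Also $c_{m-1}\le C/16$. Hence $y_{m-1}\in[-C/2,3C/4]$ and $y_m\in[C/2,7C/4]$, and nothing overflows.

Finally, multiply by $2^{-\lfloor L/2\rfloor}$ and then by $2^{-\lceil L/2\rceil}$. Both are floats by (F4). The first product is exact, because $y_m$ is a multiple of $2^{L-p-1}$ and $L-p-1\ge\lfloor L/2\rfloor$. The second rounds $y_m/(2C)\in[\frac14,\frac78]$ to $0$ if $y_m\le C$, and to $1$ otherwise. We have used $4+m+2$ operations, and (F6) applies. ∎

**Proof of Lemma 8.** Use units of $\omega$, and put $k=\lceil L/2\rceil\ge2p+1$. Compute
$$h=x\otimes2^{-k},\qquad r=x\ominus2^kh,\qquad y=h\oplus r.$$
By (F4), this takes at most seven operations. If $2^k$ divides $x$, then $r=0$ and $y=x/2^k$, which has the required properties.

Otherwise $0<|x|<2^{k+p-1}$, and $h$ is an integer nearest to $x/2^k$. In particular, $|h|\le2^{p-1}$ and $|2^kh|\le2^{L-1}$, so nothing overflows. If $h=0$, then $y=x$ and $0<|y|\le2^{k-1}$.

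If $h\ne0$, then $|x|\ge2^{k-1}$. Applying (F3) to the distinct floats $x$ and $2^kh$, and then (F1), gives
$$2^p\le2^{k-p-1}\le|r|\le2^{k-1}.$$
Thus $|r|>|h|$, and so $0<|y|\le2^k$. ∎
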